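# Test Set Bounds for Attractive Binary Relational Data with Unknown Strength of Dependence

Claude

*Autonomous unpublished manuscript*

Relational data often consists of one connected network. The available finite-sample bounds on the generalization error of a classifier then need the strength of dependence as an input, and that strength is rarely known. We show that for binary labels the graph and the sign of the dependence are enough. Let the $N$ test labels follow any attractive Markov network, with arbitrary potentials and at any temperature, and let the classifier make no use of them. Cut every link whose endpoints are observed to disagree, and let $C$ range over the remaining components. With probability $1-\delta$, the hold-out error under a loss in $[0,1]$ is within $O\big(N^{-1}\sqrt{\log(2/\delta)\sum_C|C|^2}\big)$ of its expectation. For small $\delta$, a one-sided refinement is optimal up to a universal constant, on every graph and at every labelling, among margins that do not grow when clusters are erased. Intervals valid for all these networks can shrink to a point for every classifier if and only if the largest same-label cluster has size $o(N)$. A slightly weaker bound holds for monotone Bayesian networks and threshold models of contagion. If all labels have the same mean, we also obtain shrinking intervals above the percolation threshold, for bounded-degree attractive networks whose conditional probabilities stay away from zero and whose boundary influence decays.

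Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; I.2.6 [**Artificial Intelligence**]: Learning

Additional Key Words and Phrases: Statistical Relational Learning, self-normalized bounds, effective sample size, percolation

## 1. INTRODUCTION

For independent and identically distributed (i.i.d.) data, a test set bound asks very little of its user. One counts the test points and the mistakes, and the inequality of [Hoeffding 1963] returns an interval for the true error [Langford 2005]. Statistical Relational Learning (SRL) has lacked a tool of this kind. Linked datapoints tend to share labels, so a network may carry much less information than its size suggests [Jensen and Neville 2002].

Several bounds account for this loss. Those of [Janson 2004] and [Dhurandhar and Dobra 2011] use exact independence between parts of the sample, and [Lampert et al. 2018] relax this to approximate independence. [Dhurandhar and Dobra 2012], our starting point, address a large connected network with weak correlations. Their bound tightens as a parameter $d$ decreases. In their experiments $d$ is estimated from the test set, a step that their theorem does not cover.

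The same gap is present in the sharper inequalities now available. These use mixing coefficients [Kontorovich and Ramanan 2008], Dobrushin's coefficient [Külske 2003; Chen et al. 2026], or properties of a finitary coding [Chazottes et al. 2026]. All of these are features of the unknown distribution.

Data-driven alternatives exist in more structured settings. For time series, transitions are repeated often enough to be estimated [Hsu et al. 2015; Alquier and Doukhan 2026]. Ising models with structured parameters can be fitted from one sample [Dagan et al. 2021]. For network means, [Aronow et al. 2016] give asymptotic intervals from a constrained dependency graph, and [Lunde 2027] justifies i.i.d. inference on small subsamples under a stability condition.

We ask what one labelled network can certify when every vertex and link has its own unknown parameters and no mixing is assumed. For binary attractive Markov networks, we show that the answer is governed by the connected clusters of equal labels in the observed sample. These clusters may be treated as independent observations, although they are computed from the very labels being averaged. Conversely, no valid method can disregard a large cluster. We know of no earlier finite-sample interval for this class that adapts to the unknown dependence.

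The probabilistic ideas have a history. Spin clusters were related to Ising phase transitions by [Coniglio et al. 1976]. The closest result is that of [van den Berg and Gandolfi 2013]: in a ferromagnetic Ising model, two events realized on different spin clusters have at most the product probability. Our Lemma 1 is an elementary many-point relative of that inequality. For product measures, [Baron and Kahn 2019] obtain tail bounds from disjoint occurrence. Products of factors $1+\lambda x$ are familiar from betting intervals [Waudby-Smith and Ramdas 2024], and integrating over $\lambda$ is the method of mixtures [de la Peña et al. 2004]. Our contribution is a tail bound normalized by the observed clusters alone, the lower bounds that match it, and the resulting characterization of when one network suffices.

Section 2 fixes notation and Section 3 defines the statistic that replaces $d$. Sections 4 and 5 give the assumptions and the bounds. Section 6 compares them with earlier bounds and Section 7 works through examples. Section 8 treats optimality and effective sample size, and Section 9 concludes. The longer proofs are in the appendix.

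## 2. PRELIMINARIES

**Relational data:** The test set is the vertex set $V$ of a known graph $G=(V,E)$, with $|V|=N$. Its labels are $Y\in\{0,1\}^V$. All probabilities are conditional on the graph, the input attributes and the training labels. Logarithms are natural.

**Hold-out Error (HE):** The classifier may use all of this conditioning information, so it may classify collectively. It may not use the test labels. Its loss at $v$ is then $\ell_v(Y_v)$ for a known function $\ell_v:\{0,1\}\to[0,M]$, and
$$HE=\frac1N\sum_{v\in V}\ell_v(Y_v).$$

**Generalization Error (GE):** We set $GE=E[HE]$. A reader who prefers to model the mistakes directly can let $Y_v$ indicate a mistake at $v$ and take $\ell_v(y)=y$. The assumptions below then concern the mistakes, and the classifier is unrestricted.

**Honest intervals:** An interval is a closed interval determined by $G$, the losses and $Y$. It is *honest* for a class of distributions if it covers its target with probability at least $1-\delta$ under every member of the class.

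## 3. STRENGTH OF DEPENDENCE

Substituting an estimated auto-correlation into a bound can fail badly. On a path of even length, give each half a single label, the two labels being independent and equal to 1 with probability $1/4$. Let the classifier always predict 0. With probability $3/8$ the labels are exactly balanced. The entropy-based estimate of $d$ in [Dhurandhar and Dobra 2012] is then zero, while $HE-GE=1/4$. This does not contradict their theorem, whose conditional mean assumption fails here. It shows that the arrangement of the labels matters.

For $b\in\{0,1\}$, a *$b$-cluster* is a connected component of the subgraph induced by $\{v:Y_v=b\}$. Write $\mathcal C_b$ for the family of $b$-clusters and $\mathcal C=\mathcal C_0\cup\mathcal C_1$. Define
$$\hat\gamma=\frac{N^2}{\sum_{C\in\mathcal C}|C|^2},\qquad L=\max_{C\in\mathcal C}|C|.$$
Both are computable in linear time, and $N/L\le\hat\gamma\le N$. In the example above, $\hat\gamma\le2$.

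Prior knowledge can be used when it exists. Given numbers $d_e\in[0,1]$, keep each link $e$ with probability $d_e$, independently of everything else. Let $\hat\gamma_d$ be the same statistic computed in the retained graph. The choice $d\equiv1$ gives $\hat\gamma$, and $d\equiv0$ gives $N$.

## 4. SETUP

### 4.1 Assumption 1

We assume that dependence acts along links and is positive, in one of two forms. Neither limits its strength.

**(a) Attractive Markov network.** The law factorizes as $P(y)\propto\prod_K\phi_K(y_K)$ over cliques $K$ of $G$, with $\phi_K\ge0$, and
$$P(y\wedge y')P(y\vee y')\ge P(y)P(y')\quad\text{for all }y,y'.\tag{1}$$
Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The class is closed under exchanging 0 and 1, and under conditioning on the labels of some vertices. It contains every ferromagnetic Ising model,
$$P(y)\propto\prod_v\phi_v(y_v)\prod_{uv\in E}\rho_{uv}^{\,y_uy_v},\qquad \phi_v>0,\quad\rho_{uv}\ge1,\tag{2}$$
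where $\rho_{uv}$ is the conditional odds ratio of the link. Under (1), increasing events are positively correlated. This is the FKG inequality [Fortuin et al. 1971].

**(b) Threshold model.** Each vertex has a nondecreasing function $a_v$ of its neighbors' labels, with values in $[0,1]$, and an independent threshold $U_v$ uniform on $(0,1]$. Start with all labels 0. Switch $v$ to 1 whenever $U_v\le a_v(\text{current labels})$, and let $Y$ be the final state. This is the general threshold model of [Kempe et al. 2003], with spontaneous adoption allowed. If each $a_v$ depends only on the parents of $v$ in an acyclic orientation, it is a Bayesian network with monotone conditional probabilities.

### 4.2 Assumption 2

All labels have the same unknown mean: $P(Y_v=1)=\mu$ for every $v$. When $Y$ records mistakes, this is the equal-means assumption of [Dhurandhar and Dobra 2012], and $\mu=GE$. We use it only in Theorem 4 and Proposition 1.

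## 5. RESULTS

For weights $w\in[0,\infty)^V$, write $w(C)=\sum_{v\in C}w_v$.

**THEOREM 1.** *Under Assumption 1(a) or 1(b), for each $b\in\{0,1\}$ and all $w\in[0,\infty)^V$,*
$$E\prod_{C\in\mathcal C_b}\big(1+w(C)\big)\le\prod_{v\in V}\big(1+w_vP(Y_v=b)\big).$$

The product on the left is observable, and the right side involves only the marginals. On a graph without links the two sides are equal, and the statement is the moment identity behind Hoeffding's inequality for binary variables.

Now fix $b$ and $w$, and put
$$S=\sum_vw_v\mathbf 1\{Y_v=b\},\qquad T=S-E[S].$$
For $t>0$, define the observed margin
$$R_t(Y)=\min_{\mathcal A\subseteq\mathcal C_b}\Bigg\{2\sum_{C\in\mathcal A}w(C)+t\Big(\sum_{C\in\mathcal C_b\setminus\mathcal A}w(C)^2\Big)^{1/2}\Bigg\}.$$
Any choice of $\mathcal A$, such as the few largest clusters, gives an upper bound on $R_t$.

**THEOREM 2.** *Let $t\ge2$. Under Assumption 1(a), $P[T>R_t(Y)]\le2t^3e^{-t^2/2}$. In particular,*
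$$P\Bigg[S-E[S]>t\Big(\sum_{C\in\mathcal C_b}w(C)^2\Big)^{1/2}\Bigg]\le2t^3e^{-t^2/2}.\tag{3}$$
*Under Assumption 1(b), with weights in $\{0,1\}$, both bounds hold with $t^3$ replaced by $t\log N$.*

The right side of (3) does not depend on $N$, the graph or the distribution. The constant $1/2$ in its exponent is best possible. Indeed, take no links, unit weights and $P(Y_v=b)=N^{-1/2}$. Then $T/(\sum_C|C|^2)^{1/2}$ tends to a standard normal variable.

**THEOREM 3.** *Let $t\ge2$.*

*(i) Under Assumption 1(a),*
$$P\Big[|HE-GE|>Mt\sqrt{2/\hat\gamma}\Big]\le8t^3e^{-t^2/2}.$$

*(ii) If the law has the form (2) and $d_e\ge1-1/\rho_e$ for all $e$, the same holds with $\hat\gamma_d$ in place of $\hat\gamma$. The probability then includes the random retention of links.*

*(iii) Under Assumption 1(b), for the zero-one loss, (i) holds with $t^3$ replaced by $t\log N$.*

PROOF. Put $w_v^b=(\ell_v(b)-\ell_v(1-b))_+\le M$. Then
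$$\ell_v(Y_v)=\min_b\ell_v(b)+\sum_{b=0}^1w_v^b\mathbf 1\{Y_v=b\}.$$
So $N(HE-GE)=T_0+T_1$, where $T_b$ is the centered sum for label $b$ and weights $w^b$. Let $Q_b=\sum_{C\in\mathcal C_b}|C|^2$. Apply Theorem 2 to each event $\{T_b>Mt\sqrt{Q_b}\}$, and use $\sqrt{Q_0}+\sqrt{Q_1}\le N\sqrt{2/\hat\gamma}$. Repeating this for the losses $M-\ell_v$ proves (i) and (iii).

For (ii) we add link variables in the manner of [Edwards and Sokal 1988]. Let $\xi_e$ be independent and uniform on $[0,1]$, and retain $e$ when $\xi_e\le d_e$. For $e=uv$, set $\omega_e=Y_uY_v\mathbf 1\{\xi_e\le1-1/\rho_e\}$. The law of $(Y,\omega)$ is proportional to
$$\prod_v\phi_v(y_v)\prod_{e=uv}(\rho_e-1)^{\omega_e}\,\mathbf 1\{\omega_e\le y_u\}\,\mathbf 1\{\omega_e\le y_v\},$$
with $0^0=1$. Every factor satisfies (1). This is therefore an attractive Markov network on the graph obtained by placing a new vertex on each link. Apply (3) to it, with weight zero on the new vertices. The original vertices of each of its 1-clusters lie in one 1-cluster of the retained graph, and merging clusters can only increase the sum of squares. The labels $1-Y$ have the form (2) with the same odds ratios, so the case $b=0$ is identical. Conclude as before. □

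Theorem 3(i) is uninformative when one cluster holds a fixed fraction of the vertices. Section 8 shows that this cannot be avoided under Assumption 1(a) alone. Assumption 2 changes the situation.

Let $\partial_rv$ be the set of vertices at distance exactly $r+1$ from $v$. For a strictly positive law, define the boundary influence
$$\kappa_r=\max_{v,b}\big|P(Y_v=1\mid Y\equiv b\text{ on }\partial_rv)-\mu\big|.$$

**THEOREM 4.** *There is an interval for $\mu$, computed from $G$, $\delta$ and $Y$ only, that is honest under Assumptions 1(a) and 2 and has the following property. Suppose also that all degrees are at most $\Delta$, where $\Delta\ge2$, and that $P(Y_v=b\mid\text{all other labels})\ge\eta>0$ always. For an integer $r\ge0$, put $n_r=N\eta^{\Delta^{r+1}}\Delta^{-(2r+3)}$. Then for each $s>0$, with probability at least $1-2e^{-n_r/8}-2e^{-s}$, the length of the interval is at most*
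$$2\kappa_r+\frac{2\sqrt{\log(2^{r+2}/\delta)}+2\sqrt s}{\sqrt{n_r}}.$$

For $r=0$ this has the shape sought in [Dhurandhar and Dobra 2012], namely a strength of dependence plus a term of order $N^{-1/2}$. Here the strength need not be known. Moreover, if $\Delta$ and $\eta$ are fixed and $\kappa_r\to0$ uniformly in $N$, the length tends to zero in probability, whether or not the labels percolate.

## 6. COMPARISON OF BOUNDS

Table I lists what each bound requires. Their model classes differ, so none dominates the others everywhere.

| Bound | Must be known | Informative when |
|---|---|---|
| Chromatic | A dependency graph | Its fractional chromatic number is small |
| Independent subsets | The independent components | There are many components |
| Strength of dependence | $d$, and linear conditional means | $d$ is small, or most components are singletons |
| Mixing | A mixing or Dobrushin coefficient | That coefficient is small enough |
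| Theorem 3(i) | The graph, and that the binary network is attractive | The observed clusters are small |

Table I. Inputs required by test set bounds for relational data.

### 6.1 Bounds based on independence

**Applicability:** The bounds of [Janson 2004; Dhurandhar and Dobra 2011] require exact independence. In a connected Ising model with all $\rho_e>1$, every two labels are dependent.

**Tightness:** These bounds treat such a network as one observation. Theorem 3 refines components into clusters, and can certify order $N$ observations within a single component.

### 6.2 Bounds based on a known strength of dependence

**Applicability:** The bound of [Dhurandhar and Dobra 2012] and the mixing bounds allow larger label sets, and the mixing bounds allow dependence of either sign. Their guarantees hold only if the supplied parameter is correct.

**Tightness:** Given a Dobrushin coefficient $a<1$, the effective sample size is of order $N(1-a)$ [Chen et al. 2026], even when the labels percolate. By Theorem 5 below, a percolating sample cannot supply this knowledge itself.

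### 6.3 The cluster bound

**Applicability:** It needs one pass over the graph and no model fitting. Spurious extra links do not affect its validity, but missing links can.

**Tightness:** It gives the i.i.d. rate whenever the cluster of a typical vertex has bounded mean size. Theorem 3(ii) combines the observed labels with any links known to be weak.

## 7. EXAMPLES

The examples are analytical. In each we fix $\delta$ and take $M=1$. The interval of Theorem 3(i) is never told which distribution generated the data.

### 7.1 Trees

Let $G$ be a tree with degrees at most $\Delta$, carrying an attractive Markov network whose single-site conditional probabilities are at least $\eta$. Two vertices at distance $r$ share a cluster with probability at most $(1-\eta)^r$. Hence, for every $r$,
$$E[1/\hat\gamma]\le\Delta^{r+1}/N+(1-\eta)^r.$$
Taking $r=\lfloor\frac12\log_\Delta N\rfloor$ gives expected length $O(N^{-\alpha})$ for some $\alpha(\Delta,\eta)>0$. No high-temperature condition is needed. On a path, summing the geometric series gives $O(N^{-1/2})$.

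### 7.2 The square lattice

Let the labels on $\mathbb Z^2$ follow the zero-field Ising model at any temperature above the critical one. Let the test set be a box, and treat the labels outside it as training labels. The cluster of a vertex has an exponentially decaying radius [Higuchi 1993a; 1993b], and hence finite mean size. Averaging over the training labels as well, the expected length is $O(N^{-1/2})$ at every such temperature.

### 7.3 The triangular lattice

Let $G$ be an $n\times n$ rhombus of the triangular lattice, with independent fair labels. Let $\pi(r)$ be the probability that a vertex of the infinite lattice is joined to distance $r$ by 1s. It satisfies $\pi(r)=r^{-5/48+o(1)}$ [Lawler et al. 2002].

Two vertices at a large distance $r$ share a cluster with probability at most $2\pi(\lfloor r/3\rfloor)^2$. Summing over pairs gives $E[1/\hat\gamma]\le n^{-5/24+o(1)}$.

In the other direction, the Russo–Seymour–Welsh estimate [Kesten 1982] gives a circuit of 1s in $G$ around the central ninth of the rhombus with probability at least $c>0$. Each central vertex is joined to the boundary by 1s with probability at least $\pi(2n)$. When the circuit exists, all such vertices lie in one cluster. The FKG inequality therefore gives $E[L]\ge c'n^2\pi(2n)$.

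By Theorem 3(i) and Theorem 5(i), the smallest expected length of an interval for the mean label that is honest under Assumption 1(a) is
$$N^{-5/96+o(1)},$$
and our interval attains it. The labels here are independent. The entire slowdown is the cost of not knowing that they are.

## 8. BOUNDS ON EFFECTIVE SAMPLE SIZE

An i.i.d. sample of size $\gamma$ gives an interval with length of order $\gamma^{-1/2}$. We can therefore measure the effective sample size that a network certifies by the length of an honest interval.

**Lower Bound on $\gamma$:** Theorem 3(i) certifies a constant multiple of $\hat\gamma$.

**Upper Bound on $\gamma$:** The limits below apply even to methods that are honest only for a small class. Let $\mathcal I(G)$ consist of the models (2) in which all links share one unknown odds ratio, as in a template-level model, while the vertex potentials are arbitrary.

To *erase* a $b$-cluster is to change all its labels to $1-b$. Let $t(\delta)\ge2$ solve $2t^3e^{-t^2/2}=\delta$. Then $t(\delta)\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$.

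**THEOREM 5.** *Let $G$ be any graph.*

*(i) Let $0<\delta<1$, and let $I$ be an interval for $N^{-1}\sum_vP(Y_v=1)$ that is honest for $\mathcal I(G)$. Then at every labelling $y$, the length of $I(y)$ is at least $(1-\delta)L(y)/N$.*

*(ii) There are universal constants $c,\delta_0>0$ with the following property. Fix $b$, $w$ and $0<\delta\le\delta_0$. Suppose a function $m$ satisfies $P[T>m(Y)]\le\delta$ for every law in $\mathcal I(G)$. Then for every $y$ there is a $y'$, obtained by erasing some $b$-clusters of $y$ (possibly none), such that*
$$m(y')\ge c\,R_{t(\delta)}(y).$$
*In particular, if erasing $b$-clusters never increases $m$, then $m\ge cR_{t(\delta)}$ everywhere.*

The margin $R_{t(\delta)}$ is valid by Theorem 2 and does not increase under erasure. Up to a universal factor, it is thus the smallest margin with these two properties.

**COROLLARY 1.** *Fix $\delta\in(0,1)$ and a sequence of graphs carrying attractive Markov networks $P_n$. The following are equivalent.*

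1. *For every sequence of losses with values in $[0,1]$, there are intervals for $GE$ that are honest under Assumption 1(a) and whose lengths tend to zero in $P_n$-probability.*
2. *$L/N\to0$ in $P_n$-probability.*

PROOF. If 2 holds, use Theorem 3(i) and $\hat\gamma\ge N/L$. If 1 holds, take $\ell_v(y)=y$ and use Theorem 5(i). □

The sign assumption is needed. On a connected graph, the uniform law on $\{y,1-y\}$ is a Markov network for every $y$. An interval for the mean label that is honest for all Markov networks, with $\delta<1/2$, must therefore always contain $1/2$.

Theorem 4 passes the percolation threshold by using equal means, but it meets a second limit at logarithmic degree. For independent fair labels, $\kappa_0=0$ and $\eta=1/2$, so its interval shrinks whenever $\Delta\le\log N$. This order cannot be improved in general.

**PROPOSITION 1.** *Place $N$ vertices on a ring and link each to the $h$ nearest on either side, where $h\ge3\log N$. Let $I$ be honest for $\mu$ under Assumptions 1(a) and 2. Under independent fair labels, $I$ has length at least $1/4$ with probability at least $1-5\delta-N^{-1/5}$.*

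## 9. CONCLUSION

For binary attractive Markov networks, a test set bound does not need the strength of dependence as an input. The observed label clusters give a valid margin, and their percolation decides whether any honest method can be consistent for all classifiers. A network with a giant same-label cluster, as is common in social data, requires more information. Bounds on odds ratios and equality of means are two kinds of information that can supply it.

Several questions remain. We do not know whether the factor $t^3$ in Theorem 2 can be removed, or whether the factor $\log N$ is needed for threshold models. We have not shown that the rate in Theorem 4 is optimal. Labels with more than two values are not covered.

## A. PROOFS

### A.1 Proof of Theorem 1

**LEMMA 1.** *Under Assumption 1(a) or 1(b), for distinct vertices $v_1,\dots,v_k$,*
$$P[v_1,\dots,v_k\text{ lie in }k\text{ different }b\text{-clusters}]\le\prod_{i=1}^kP(Y_{v_i}=b).$$

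PROOF. *Case (a).* By symmetry take $b=1$. Let $E_j$ be the event in the statement for $v_1,\dots,v_j$. Partition $E_{j-1}$ according to the union $W$ of the clusters of $v_1,\dots,v_{j-1}$. Each nonempty part has the form
$$F_W=\{Y\equiv1\text{ on }W,\ Y\equiv0\text{ on }\partial W\},$$
where $\partial W$ is the set of vertices outside $W$ with a neighbor in $W$. Consider a part of positive probability.

On $F_W$, the event $E_j$ requires $v_j\notin W\cup\partial W$ and $Y_{v_j}=1$. Every clique lies in $W\cup\partial W$ or in $V\setminus W$. So, given the labels on $\partial W$, the labels on $W$ are independent of the remaining ones. For $v_j\notin W\cup\partial W$ this gives
$$P(Y_{v_j}=1\mid F_W)=P(Y_{v_j}=1\mid Y\equiv0\text{ on }\partial W)\le P(Y_{v_j}=1),$$
where the last step is the FKG inequality. Hence $P(E_j)\le P(E_{j-1})P(Y_{v_j}=1)$, and the claim follows by induction.

*Case (b).* Say that a set of coordinates *forces* an event if every outcome agreeing with the present one on those coordinates belongs to the event. The inequality of [Reimer 2000] states that, on a finite product probability space, the probability that $A$ and $B$ are forced by disjoint sets is at most $P(A)P(B)$. It extends to $k$ events by induction. It applies here because only the position of $U_v$ among the finitely many values of $a_v$ matters.

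Different clusters are disjoint. It therefore suffices to show that the thresholds in a $b$-cluster $C$ force $Y\equiv b$ on $C$. Change the thresholds outside $C$ arbitrarily, and call the new final state $Y'$.

Suppose $b=1$. List the vertices of $C$ in their original order of switching. When $v\in C$ switched, all of its neighbors with label 1 were earlier members of $C$. By induction these have label 1 in $Y'$. Monotonicity gives $U_v\le a_v(Y')$, so $Y'_v=1$.

Suppose $b=0$. Let $z$ be 0 on $C$ and 1 elsewhere. For $v\in C$, the labellings $Y$ and $z$ agree on the neighbors of $v$, so $U_v>a_v(Y)=a_v(z)$. In the new process, the first vertex $v$ of $C$ to switch would need $U_v\le a_v(z)$. Hence no vertex of $C$ switches. □

Expanding the product in Theorem 1 gives
$$\prod_{C\in\mathcal C_b}(1+w(C))=\sum_{A\subseteq V}\Big(\prod_{v\in A}w_v\Big)\mathbf 1\{\text{the vertices of }A\text{ lie in }|A|\text{ different }b\text{-clusters}\}.$$
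Take expectations, apply Lemma 1 to each term, and sum. □

### A.2 Proof of Theorem 2

For $x\ge0$ let $\psi(x)=x-\log(1+x)$. This function is nondecreasing and convex with $\psi(0)=0$, so it is superadditive. It also satisfies $\psi(x)\le\min(x,x^2/2)$. Put
$$\Psi(\lambda)=\sum_{C\in\mathcal C_b}\psi(\lambda w(C)).$$
Theorem 1 with weights $\lambda w$, together with $1+x\le e^x$, gives
$$E\,e^{\lambda T-\Psi(\lambda)}\le1\qquad(\lambda\ge0).\tag{4}$$

The best $\lambda$ depends on the data, and integrating (4) over all possible scales costs a factor that grows with $N$. The next lemma removes this cost for Markov networks. It uses the classical device of conditioning two copies on their minimum and maximum, which also underlies [van den Berg and Gandolfi 2013].

**LEMMA 2.** *Under Assumption 1(a), for $\lambda\ge0$,*
$$E\big[e^{\lambda T-\Psi(2\lambda)}\big]\;E\big[e^{-\lambda T}\big]\le1.$$

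PROOF. Take $b=1$. Let $Y'$ be an independent copy of $Y$, with weighted sum $S'$. Condition on $Y\wedge Y'=y^-$ and $Y\vee Y'=y^+$, and let $H=\{v:y_v^-\ne y_v^+\}$. The restriction $\tau$ of $Y$ to $H$, extended by zeros, has conditional law proportional to
$$P(y^-+\tau)\,P(y^+-\tau).$$

Both factors factorize over cliques of the induced graph $G[H]$, and both satisfy (1) as functions of $\tau$. So $\tau$ is an attractive Markov network on $G[H]$. Its law is invariant under $\tau\mapsto1-\tau$ on $H$, so all its marginals equal $1/2$. Its centered weighted sum is therefore
$$\sum_{v\in H}w_v\big(\tau_v-\tfrac12\big)=\tfrac12(S-S').$$

The 1-clusters of $\tau$ are disjoint, and each lies in a 1-cluster of $Y$. By monotonicity and superadditivity of $\psi$, their penalty at parameter $2\lambda$ is at most $\Psi(2\lambda)$, computed from $Y$. Apply (4) to $\tau$ with parameter $2\lambda$, and average over the conditioning:
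$$E\,e^{\lambda(S-S')-\Psi(2\lambda)}\le1.$$
Since $Y'$ is independent of $Y$, the left side is the product in the statement. □

Let $B=\{T>R_t(Y)\}$. On $B$ we have $T>0$. Choose a minimizing family $\mathcal A$ in the definition of $R_t$, and put
$$\alpha=\sum_{C\in\mathcal A}w(C),\qquad\beta^2=\sum_{C\in\mathcal C_b\setminus\mathcal A}w(C)^2.$$
Then $2\alpha+t\beta<T$ and $\Psi(\lambda)\le\lambda\alpha+\lambda^2\beta^2/2$. Consequently, on $B$, for all $z\ge T$ and $u\ge1$,
$$\Psi\Big(\frac{ut^2}z\Big)\le\frac{t^2}2\Big(u\,\frac{2\alpha}z+u^2\Big(\frac{t\beta}z\Big)^2\Big)\le\frac{u^2t^2}2.\tag{5}$$

Take $z=T$ and $\lambda=ut^2/T$, where $u=1+s/t$ and $0\le s\le1$. Then (5) gives $\lambda T-\Psi(\lambda)\ge(t^2-s^2)/2$. Since $t\ge2$, we have $u\le3/2$. Thus on $B$,
$$\int_{t^2/T}^{3t^2/(2T)}e^{\lambda T-\Psi(\lambda)}\frac{d\lambda}\lambda\ \ge\ e^{t^2/2}\int_0^1\frac{e^{-s^2/2}}{t+s}\,ds\ \ge\ \frac{5}{9t}\,e^{t^2/2}.$$
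The last step uses $\int_0^1e^{-s^2/2}ds\ge5/6$ and $t+s\le3t/2$.

Fix constants $0<z_1\le z_2$. If $z_1\le T\le z_2$, the range of integration above lies inside $[t^2/z_2,\,3t^2/(2z_1)]$. Integrating (4) over this fixed range against $d\lambda/\lambda$ and applying Markov's inequality gives
$$P[B,\ z_1\le T\le z_2]\le\frac{9t}5\,\log\Big(\frac{3z_2}{2z_1}\Big)\,e^{-t^2/2}.\tag{6}$$

*Threshold models.* Suppose the weights are in $\{0,1\}$. On $B$ we have $S>0$, so some cluster has weight at least 1 and $R_t\ge2$. Hence $2<T\le N$. If $N\le2$ the event is empty. Otherwise (6), with $z_1=2$ and $z_2=N$, gives $P[B]\le2t(\log N)e^{-t^2/2}$.

*Markov networks.* Let $D=E[T_+]=E[T_-]$, where $T_\pm$ are the positive and negative parts. If $D=0$ then $P[B]=0$. Otherwise we split $B$ into three ranges of $T$. The unknown number $D$ enters only through this split.

*Large values.* Markov's inequality gives $P[T>De^{t^2/2}]\le e^{-t^2/2}$.

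*Intermediate values.* By (6),
$$P\big[B,\ D/2\le T\le De^{t^2/2}\big]\le\frac{9t}5\Big(\frac{t^2}2+\log3\Big)e^{-t^2/2}.$$

*Small values.* Set $\lambda=t^2/D$. On $B\cap\{T\le D/2\}$, inequality (5) with $z=D/2$ and $u=1$ gives $\Psi(2\lambda)\le t^2/2$. Since $T>0$ there, $e^{\lambda T-\Psi(2\lambda)}\ge e^{-t^2/2}$ on this event. Also $e^{-\lambda T}\ge e^{\lambda T_-}-1$ always, so Jensen's inequality gives $E[e^{-\lambda T}]\ge e^{t^2}-1$. Lemma 2 now yields
$$P[B,\ T\le D/2]\le\frac{e^{t^2/2}}{e^{t^2}-1}\le1.02\,e^{-t^2/2}.$$

For $t\ge2$ we have $\frac{9t}5(\frac{t^2}2+\log3)\le1.4t^3$ and $2.02\le0.3t^3$. Adding the three ranges gives $P[B]\le2t^3e^{-t^2/2}$. Taking $\mathcal A=\emptyset$ in the definition of $R_t$ gives (3). □

### A.3 Proof of Theorem 4

*Construction.* For each $r\ge0$, choose from $G$ alone a maximal set of *centers* at pairwise distance at least $2r+3$. Let $J_r^b$ be the set of centers $v$ with $Y\equiv b$ on $\partial_rv$. Let $\bar Y_r^b$ be their average label, and put
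$$\varepsilon_r^b=\sqrt{\frac{\log(2^{r+2}/\delta)}{2|J_r^b|}}.$$
The interval is
$$[0,1]\cap\bigcap_{r\ge0}\big[\bar Y_r^0-\varepsilon_r^0,\ \bar Y_r^1+\varepsilon_r^1\big],$$
where an endpoint is omitted if its set $J_r^b$ is empty. Only finitely many $r$ matter, because $\varepsilon_r^b\ge1$ for large $r$. An empty interval has length zero.

*Coverage.* Fix $r$ and condition on all labels outside the balls of radius $r$ around the centers. This determines $J_r^0$ and $J_r^1$. No clique meets two of the balls. Hence the labels of the centers are conditionally independent, and the law of $Y_v$ depends only on the labels on $\partial_rv$.

By the FKG inequality and Assumption 2, the conditional mean of $Y_v$ is at most $\mu$ for $v\in J_r^0$, and at least $\mu$ for $v\in J_r^1$. By Hoeffding's inequality, each endpoint is on the wrong side of $\mu$ with probability at most $\delta2^{-r-2}$. Summing over both endpoints and all $r$ gives $\delta$.

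*Length.* By maximality, the balls of radius $2r+2$ around the centers cover $V$. So there are at least $N\Delta^{-(2r+3)}$ centers. Their sets $\partial_rv$ are disjoint and have at most $\Delta^{r+1}$ vertices each. Revealing these labels one at a time shows that $|J_r^b|$ stochastically dominates a binomial variable with mean at least $n_r$. Chernoff's bound gives $|J_r^b|\ge n_r/2$ for both $b$, except with probability $2e^{-n_r/8}$.

On that event, $\varepsilon_r^b\le\sqrt{\log(2^{r+2}/\delta)/n_r}$. The conditional mean of $\bar Y_r^b$ is within $\kappa_r$ of $\mu$. Hoeffding's inequality then gives
$$\bar Y_r^0\ge\mu-\kappa_r-\sqrt{s/n_r},\qquad\bar Y_r^1\le\mu+\kappa_r+\sqrt{s/n_r},$$
except with conditional probability $2e^{-s}$. Subtracting the endpoints proves the bound. □

### A.4 Proof of Theorem 5

We use distributions that reproduce the observed labelling with substantial probability while having a different mean, in the spirit of [Bahadur and Savage 1956].

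Fix a labelling $y$, a family $\mathcal F$ of its $b$-clusters, and $q\in(0,1)$. Let $P_{y,\mathcal F,q}$ keep each cluster of $\mathcal F$ independently with probability $q$, erase it otherwise, and leave all other labels as in $y$.

This law is a limit of members of $\mathcal I(G)$. To see this, use spins $\sigma_v\in\{-1,1\}$ and weights $\exp(\theta\sum_{uv\in E}\sigma_u\sigma_v+\sum_vh_v\sigma_v)$. Outside the clusters of $\mathcal F$, send $h_v$ to $\pm\infty$ so as to fix the labels of $y$. Distinct clusters of $\mathcal F$ are not adjacent. Inside each one, choose fields that cancel the effect of its fixed neighbors, and add at one vertex a field giving odds $q:(1-q)$ to the label $b$. Letting $\theta\to\infty$ makes each of these connected sets constant and gives $P_{y,\mathcal F,q}$.

Both coverage hypotheses of the theorem pass to limits of laws. Indeed, the sample space is finite, the mean is continuous in the law, and each failure event is defined by strict inequalities.

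*(i)* With $\mathcal F$ empty the law is a point mass at $y$, so $I(y)$ contains the average $\bar y$ of $y$. Next let $\mathcal F$ consist of one largest cluster, and take $\delta<q<1$. The labelling $y$ has probability $q>\delta$, so $I(y)$ contains the mean of this law. That mean is at distance $(1-q)L(y)/N$ from $\bar y$. Let $q$ decrease to $\delta$.

*(ii)* Let $x=(w(C))_C$, indexed by the $b$-clusters of $y$. If $x=0$, the point mass at $y$ shows that $m(y)\ge0$, which is the claim. Suppose $x\ne0$, and define
$$K(x,s)=\inf\{\|x'\|_1+s\|x''\|_2:\ x=x'+x''\}.$$
The theorem of [Montgomery-Smith 1990] gives a universal $A\ge1$ such that, for independent uniform signs $\epsilon_C$ and all $s>0$,
$$P\Big[\sum_C\epsilon_Cx_C>A^{-1}K(x,s)\Big]\ge A^{-1}e^{-As^2}.$$
Choose $s$ so that the right side equals $2\delta$. If $\delta_0$ is small enough, this is possible, and $s\ge c_1t(\delta)$ for a universal $c_1\in(0,1]$.

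Let $\mathcal F$ contain all $b$-clusters of $y$, and take $q=1/2$. Under this law, $T=\frac12\sum_C\epsilon_Cx_C$. If $m\le K(x,s)/(2A)$ on its whole support, then $P[T>m(Y)]\ge2\delta$, a contradiction. So some $y'$ in the support satisfies
$$m(y')>\frac{K(x,s)}{2A}\ge\frac{c_1}{2A}K(x,t(\delta)).$$

Finally, given any decomposition $x=x'+x''$, put $\mathcal A=\{C:|x'_C|\ge|x''_C|\}$. Then $x_C\le2|x'_C|$ on $\mathcal A$, and $x_C\le2|x''_C|$ off $\mathcal A$. Hence $R_t(y)\le4K(x,t)$, and the claim holds with $c=c_1/(8A)$. □

### A.5 Proof of Proposition 1

Put each vertex into a set $W$ independently with probability $1/3$. Give $W$ the label 1, and give the other vertices independent labels of mean $1/4$. The resulting labels are independent and fair.

If every $h$ consecutive vertices contain a member of $W$, then $W$ is nonempty and induces a connected subgraph. This condition fails with probability at most $N(2/3)^h\le N^{-1/5}$.

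For a fixed nonempty connected $W$, let $P_W$ give all of $W$ one common label of mean $1/4$, and give the other vertices independent labels of mean $1/4$. This law satisfies Assumptions 1(a) and 2 with $\mu=1/4$. Honesty gives
$$P_W\big[1/4\notin I\mid Y\equiv1\text{ on }W\big]\le4\delta.$$
Averaging over $W$ shows that, under independent fair labels, $I$ misses $1/4$ with probability at most $4\delta+N^{-1/5}$. It misses $1/2$ with probability at most $\delta$. Outside these two events its length is at least $1/4$. □
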